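# What Choices Reveal in Exploration vs. Exploitation: A Moment Hierarchy and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can an observer learn about a learner's rewards from the learner's choices alone? We answer this question for QCARE, the behavioral bandit model of Ding, Feng, and Rong. Its exploration noise shrinks like $k^{-\alpha}$ after $k$ pulls, and $\alpha=1/2$ gives Gaussian Thompson Sampling. For every $\alpha<1/2$, one infinite choice path identifies exactly $1+\lfloor 1/(1-2\alpha)\rfloor$ normalized moments of each suboptimal arm. Environments that agree on these moments generate mutually absolutely continuous path laws. The resulting thresholds accumulate at Thompson Sampling, where all moments become identified. The same law holds for probit, logit, and other shocks: a learner with pathwise regret of order $(\log T)^{1+\rho}$, $\rho>0$, reveals exactly $2+\lfloor1/\rho\rfloor$ moments. We also determine the optimal estimation rate for every identified cumulant of order two or more. Over-exploration leaves the rate for the variance unchanged and worsens it for all higher cumulants.

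## 1. Introduction

Many records of learning contain choices but no outcomes. A retailer sees which brand a customer buys, but not how much the customer enjoyed it. A supplier sees when a manufacturer places an order, but not how the last delivery performed. The analyst must infer the decision maker's experience from the way that experience changes later choices.

Ding, Feng, and Rong (2022) provide a tractable model of such a decision maker, called Quantal Choice with Adaptive Reduction of Exploration (QCARE). One parameter, the reduction rate $\alpha$, controls the exploration-exploitation (EE) trade-off. They show that regret has order $(\log T)^{1/(2\alpha)}$ when $\alpha<1/2$, and many of their participants fall in this over-exploration range. Their estimation uses the realized rewards, which a laboratory records and field data often lack.

Exploration is the only source of information about inferior alternatives, so one might expect over-exploration to help the analyst. For mean rewards, Guo et al. (2022) confirm this for two families of algorithms. Means, however, say nothing about reliability or downside risk. We therefore study two questions:

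- *Exactly which features of the reward distributions does one learner's choice path identify?*
- *How do the answer, and the attainable accuracy, depend on how much the learner explores?*

### 1.1. Roadmap and Summary of Contributions

**Roadmap.** Section 3 defines the learner and the observer. Section 4 states the results and explains the main steps. Section 5 discusses implications. The estimator and all proofs are in the appendices.

**Identification contributions.** Theorem 1 solves the single-path identification problem throughout the over-exploration range. Any two path laws are either mutually singular or mutually absolutely continuous, and finitely many moments decide which. Table 1 shows how their number depends on $\alpha$.

**Table 1. Moments Identified From Choices Under Gaussian Shocks**

| $\alpha$ | $(0,\frac14)$ | $[\frac14,\frac13)$ | $[\frac13,\frac38)$ | $[\frac38,\frac25)$ | $\cdots$ | $[\frac12,\infty)$ |
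|---|---|---|---|---|---|---|
| Number of moments | 2 | 3 | 4 | 5 | $\cdots$ | all |

**Estimation contributions.** Theorem 2 gives upper and lower bounds that match up to constants, including at the thresholds. The estimator needs neither $\alpha$ nor the noise scale. For every cumulant of order at least three, Thompson Sampling is the most informative member of the Gaussian family.

**Technical contributions.** The impossibility results follow from a total variation inequality for a random walk seen through noise (Theorem B.1). It allows nonlinear, non-Gaussian observations and needs no density for the increments. In particular, it covers Bernoulli rewards.

## 2. Literature Review

**Learning from a learner.** Structural learning models infer beliefs from purchase histories, usually under parametric assumptions (Erdem and Keane 1996, Ching et al. 2013). Guo et al. (2022) introduce the single-trajectory inverse bandit problem. They prove an error lower bound for a mean reward of order one over the square root of the arm's expected pull count, and give corresponding estimators for elimination and UCB algorithms. Petriconi et al. (2026) recover a randomized learner's internal gap estimates from estimates of its choice probabilities. These bandit results concern means. We know of no earlier characterization of the higher moments that choices reveal.

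**Arm-pull dynamics.** Fan and Glynn (2022) analyze Thompson Sampling through approximately geometric waiting times between suboptimal pulls. Han (2026) obtains pull-count asymptotics for general shocks at $\alpha=1/2$. Proposition 1 builds on this viewpoint, but it must compare the laws of entire paths.

**Inference from noisy or aggregated increments.** Gloter and Jacod (2001) and Reiß (2011) give the optimal theory for the volatility of a noisily observed diffusion. Our estimator adapts the pre-averaging method (Jacod et al. 2009, 2010). Duval and Hoffmann (2011), Duval (2014), and Carpentier et al. (2021) show how aggregation erases information about jumps. The last paper gives sharp total variation bounds in terms of third and fourth moments. Those three papers observe independent increments directly, whereas our walk is hidden.

## 3. The Bandit Problem and the Observer

### 3.1. Model Definition

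**Formulation.** There are $N\ge2$ arms. Arm $i$ pays i.i.d. rewards $r_i\in[0,1]$ with mean $\mu_i$, independently across arms. The optimal arm $i^*$ is unique and has mean $\mu^*$. Every other arm has gap $\Delta_i=\mu^*-\mu_i$ and positive variance.

Let $k_i(t)$ count the pulls of arm $i$ before period $t$. Let $\hat\mu_i(t)$ be their total reward divided by $k_i(t)+1$. The learner pulls the arm $a(t)$ with the largest score
$$
\theta_i(t)=\hat\mu_i(t)+\frac{\sigma\,\epsilon_{it}}{(k_i(t)+1)^\alpha},\qquad \alpha,\sigma>0 .
$$
The shocks are i.i.d. with distribution function $F$, independent of the rewards. Write $\Psi=-\log(1-F)$.

**Assumption 1.** $F$ has a positive $C^\infty$ density on $\mathbb R$ and finite moments of all orders. For some $p,c_0>0$, as $z\to\infty$,
$$
\Psi'(z)\sim c_0pz^{p-1},\qquad \Psi^{(r)}(z)=O(z^{p-r})\quad(r\ge2).
$$

Gaussian shocks have $p=2$ and, with $\sigma=1$, give the original QCARE model. Gumbel shocks have $p=1$. We call $\gamma=p\alpha$ the *effective reduction rate*.

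### 3.2. Model Interpretation and Discussion

**The observer.** A *configuration* $\vartheta$ consists of $\alpha$, $\sigma$, and the reward distributions. The observer knows $F$ and sees only $a(1),a(2),\ldots$, whose law is $P_\vartheta$.

If $P_\vartheta$ and $P_{\vartheta'}$ are singular, one path distinguishes them without error. If they are *equivalent*, meaning mutually absolutely continuous, the observer's posterior odds converge to a finite, positive limit. No length of observation then settles which configuration is true.

**Normalization.** We describe a suboptimal arm by the unit-free quantities
$$
d_i=\Delta_i/\sigma,\qquad \nu_i=\text{the law of }(r_i-\mu_i)/\Delta_i .
$$
Together they specify the law of $(r_i-\mu^*)/\sigma$. We write $\kappa_m(\nu_i)$ for the $m$th cumulant.

## 4. Theoretical Characterizations

### 4.1. Qualitative Properties

Fix a suboptimal arm $i$. Let $X_1,X_2,\ldots\sim\nu_i$ be its successive normalized rewards, and put
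$$
S_k=X_1+\cdots+X_{k-1}-\mu_i/\Delta_i,\qquad H(x,s)=\Psi\big(d_ix^\alpha(1-s/x)\big).
$$
After $k-1$ pulls, the arm's score exceeds $\mu^*$ exactly when its shock exceeds $z_k=d_ik^\alpha(1-S_k/k)$.

Define the *clock process* by the following rule. Every suboptimal arm whose score exceeds $\mu^*$ is pulled. If there is none, the optimal arm is pulled. A *collision* is a period in which several arms are pulled.

In the clock process the suboptimal arms are independent. Let $W_k$ be the wait between the $(k-1)$th and $k$th pulls of arm $i$. Given the rewards, these waits are independent, and
$$
W_k\sim\operatorname{Geometric}\big(e^{-H(k,S_k)}\big). \tag{1}
$$

**Proposition 1 (Decoupling).** *For every configuration:*

*(i) Almost surely, $k_i(t)\sim n_i(t):=\big(\log t/(c_0d_i^p)\big)^{1/\gamma}$ for each $i\ne i^*$.*

*(ii) $P_\vartheta$ is equivalent to the law of the clock process restricted to paths without collisions. The same holds for the joint laws of paths and rewards.*

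By (i), the pathwise regret $\sum_{i\neq i^*}\Delta_ik_i(T+1)$ has order $(\log T)^{1/\gamma}$. By (ii), changing the optimal arm's distribution while keeping its mean gives an equivalent path law. Only the rarely chosen arms can have their shapes identified.

### 4.2. The Moment Hierarchy: An Asymptotic Theory

**Theorem 1 (Moment hierarchy).** *Let $\vartheta$ and $\vartheta'$ be configurations with the same $N$ and $F$, and let $\gamma$ be the effective reduction rate of $\vartheta$.*

*(i) Suppose $\gamma<1$, and set*
$$
M=1+\Big\lfloor\frac1{1-\gamma}\Big\rfloor .
$$
*Then $P_\vartheta$ and $P_{\vartheta'}$ are equivalent if the configurations share $\alpha$, the optimal arm, and, for each suboptimal arm, $d_i$ and the first $M$ moments of $\nu_i$. Otherwise they are singular.*

*(ii) Suppose $\gamma\ge1$. Then the laws are singular unless the configurations share $\alpha$, the optimal arm, and every $d_i$ and $\nu_i$.*

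For $\gamma<1$, write the regret order as $(\log T)^{1+\rho}$, so that $\rho=1/\gamma-1$. Then
$$
M=2+\lfloor1/\rho\rfloor .
$$
The regret exponent thus determines the number of identified moments, whatever the shock distribution. For example, Gumbel shocks with $\alpha=1/2$ give a version of the Boltzmann–Gumbel rule of Cesa-Bianchi et al. (2017). This learner reveals exactly three moments.

Individual rewards have a transition at the point where the thresholds accumulate.

**Proposition 2 (Individual rewards).** *Fix a suboptimal arm.*

*(i) If $\gamma>1$, there are functions $\hat X_k$ of its waiting times such that $\hat X_k-X_k\to0$ almost surely.*

*(ii) If $\gamma<1$, the joint law of $X_k$ and the entire choice path converges in total variation to $\nu_i\otimes P_\vartheta$ as $k\to\infty$.*

### 4.3. Key Proof Steps, Generalizations, and Intuition

By (1), $\log W_k$ is approximately a smooth trend, minus a multiple of $k^{\gamma-1}S_k$, plus noise of constant size. The observer therefore sees the walk $S_k$ through noise of size
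$$
\tau_k=\max\{1,k^{1-\gamma}\}.
$$
About $\tau_k$ observations must be averaged before the movement of the walk is comparable to the noise. The standardized $m$th cumulant of a sum of that many rewards has order $\tau_k^{1-m/2}$. Each block then carries information of order $\tau_k^{2-m}$, and each pull contributes $\tau_k^{1-m}$. For $\gamma<1$, the sum of these contributions diverges exactly when $m\le M$.

The main work is to show that no other statistic does better. Comparison with noiseless block sums fails, because those sums can reveal the support of a discrete reward distribution. Instead, for increment laws that share $m$ moments, we prove
$$
\big\|\mathcal L_\nu(W_{k_0},\ldots,W_n)-\mathcal L_{\nu'}(W_{k_0},\ldots,W_n)\big\|_{\rm TV}
\le C\|\nu-\nu'\|_{\rm TV}\Big(\sum_{k=k_0}^n\tau_k^{-m}\Big)^{1/2}.
$$
This holds for a general class of observation rules that vary smoothly with the walk on the scale $\tau_k$.

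The proof first shows that the conditional expectation of any test is nearly a smooth function of the walk's position. An energy estimate then bounds its derivatives in a sum of squares. Lindeberg's replacement method finishes the argument. Summing squares, rather than the separate replacement errors, is what gives the exact thresholds.

### 4.4. From Identification to Estimation Rates

Define
$$
I_m(T)=\sum_{k\le(\log T)^{1/\gamma}}\tau_k^{1-m}\ \asymp\
\begin{cases}
(\log T)^{1/\gamma}, & \gamma\ge1,\\
(\log T)^{1-(m-2)\rho}, & \gamma<1,\ (m-2)\rho<1,\\
\log\log T, & \gamma<1,\ (m-2)\rho=1,\\
1, & \gamma<1,\ (m-2)\rho>1 .
\end{cases}
$$

**Theorem 2 (Optimal rates).** *Fix $\vartheta$, a suboptimal arm $i$, and $m\ge2$ such that $I_m(T)\to\infty$.*

*(i) The estimator of Appendix A, computed from the first $T$ choices, satisfies*
$$
\hat\kappa_m-\kappa_m(\nu_i)=O_{P_\vartheta}\big(I_m(T)^{-1/2}\big).
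$$

*(ii) Suppose $\nu_i$ has at least $m+1$ support points. There are $c>0$ and configurations $\vartheta_T$ such that, for all large $T$ and every estimator $\tilde\kappa$ based on $T$ choices,*
$$
\max_{\vartheta'\in\{\vartheta,\vartheta_T\}}P_{\vartheta'}\Big(|\tilde\kappa-\kappa_m(\nu_i')|\ge c\,I_m(T)^{-1/2}\Big)\ge\frac14 .
$$
*The configurations $\vartheta_T$ differ from $\vartheta$ only in the distribution of arm $i$, which keeps its mean and converges to the original in total variation.*

For all $\gamma\le1$, the optimal error for the variance is $(\log T)^{-1/2}$, although the number of exploratory pulls grows as $\gamma$ falls. For $m\ge3$, the growth order of $I_m$ is uniquely maximized at $\gamma=1$. An under-explorer samples too few rewards. An over-explorer samples many, but responds too weakly to each one.

## 5. Implications and Further Discussion

**Binary outcomes.** The first threshold already matters for Bernoulli rewards.

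**Corollary 1.** *Consider Gaussian shocks and Bernoulli rewards. If $\alpha\ge1/4$, one path identifies $\alpha$, $\sigma$, and every $\mu_i$. If $\alpha<1/4$, the mean vectors $(0.6,0.4)$ and $(0.8,0.6)$ give equivalent path laws, even with the same known $\sigma$.*

**Unknown shocks.** An analyst may not know whether choices are probit or logit. Skewness, kurtosis, and their higher analogues can be estimated without that knowledge.

**Corollary 2.** *Without knowing $F$, one can consistently estimate $\gamma$ and every standardized cumulant $\kappa_m(\nu_i)/\kappa_2(\nu_i)^{m/2}$ for which $I_m(T)\to\infty$.*

**Scope.** These results concern one long path, and the rates are logarithmic in $T$. They give no guarantee at laboratory horizons, and they do not restrict what a large panel of learners can identify. For a single over-explorer, however, moments beyond order $M$ cannot be recovered without outcome data or distributional restrictions.

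## 6. Conclusion

The rate at which a learner reduces exploration determines what its choices reveal. Over-explorers reveal finitely many moments, and the number grows without bound as the policy approaches Thompson Sampling. One series governs both identification and the optimal estimation rates. Efficient constants, and the full equivalence classes for $\gamma\ge1$, remain to be determined.

## Appendix A. Algorithmic Description of the Estimator

Let $Y_k=\log W_k$, where the $W_k$ are the observed waits of arm $i$. Let $G$ be the logarithm of a standard exponential variable. Let $K_m$ be Fisher's $k$-statistic for $m$ observations. It is a homogeneous polynomial of degree $m$ whose expectation at i.i.d. arguments is their $m$th cumulant.

Start at $b=2$, and repeat the following *stage* while enough waits are available.

1. **Calibrate.** Set
$$
y=\max\{Y_b,2,\Psi(1)\},\quad \hat z=\Psi^{-1}(y),\quad g=\hat z\Psi'(\hat z)/b,\quad L=\lceil b/y\rceil .
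$$
Take $R=2$ if $m\ge3$, and $R=\lceil\log b/\log y\rceil$ if $m=2$. Put $a_r=(-1)^r\binom Rr$.

2. **Filter.** With $\nabla_c=L^{-1}\sum_{l=1}^L(Y_{c+l}-Y_{c+L+l})$, compute
$$
Z_j=\frac1{g\sqrt L}\sum_{r=0}^Ra_r\nabla_{b+2L((j-1)(R+1)+r)},\qquad j=1,\ldots,m .
$$

3. **Record.** With $\mathsf s=\sum_ra_r^m$, set
$$
\mathsf u=\mathsf s\,L^{-m/2}\sum_{|l|<L}\Big(1-\frac{|l|}L\Big)^m,\qquad
\mathsf v=\frac{\mathsf s\,(1+(-1)^m)\,L\,\kappa_m(G)}{(gL^{3/2})^m}.
$$
Replace $b$ by $b'=b+2mL(R+1)$.

Summing over completed stages, output
$$
\hat\kappa_m=\frac{\sum\mathsf u\,\big(K_m(Z_1,\ldots,Z_m)-\mathsf v\big)}{\sum\mathsf u^2},
$$
or zero if no stage is complete. Note that $\mathsf s>0$ for $m=2$, and $\mathsf s=2+(-2)^m\ne0$ for $m\ge3$.

## Appendix B. Proofs

Label the optimal arm 1. Draw all rewards in advance, as a table indexed by arm and pull number.

### B.1. Proof of Proposition 1

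For either process, call a period *exceptional* if the QCARE rule and the clock rule, applied to the current scores, pull different sets of arms.

**Lemma B.1.** *For each $\varepsilon>0$ there is $t_0$, depending only on $\varepsilon,F,\alpha,\sigma$ and the means, with the following property. In either process, with probability at least $1-\varepsilon$, no period $t\ge t_0$ is exceptional, and $|k_i(t)/n_i(t)-1|\le\varepsilon$ for all $t\ge t_0$ and $i\ne1$.*

**Proof.** Here "eventually" means after a random time that is tight uniformly over reward distributions with the given means. Limits are understood in the same uniform sense.

*Step 1: The optimal score stabilizes.* By Hoeffding's inequality, $|\hat\mu_j-\mu_j|\le k_j^{-1/3}$ once $k_j$ exceeds a uniformly tight index.

Fix $K$. The events
$$
\{\epsilon_{jt}>(K+1)^\alpha/\sigma,\ \text{all other shocks in period } t \text{ negative}\}
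$$
are independent over $t$ and have a fixed positive probability. If $k_j(t)\le K$, such an event forces a pull of $j$ under QCARE. It does so under the clock rule too when $j\ne1$. Hence all suboptimal counts diverge, and eventually $\hat\mu_j<\mu_1$ for $j\ne1$. From then on the argument also covers arm 1 under the clock rule. Thus $\hat\mu_j(t)\to\mu_j$ for every $j$.

Eventually arm 1 is pulled whenever its shock is positive and all others are negative. So $k_1(t)\ge ct$ eventually. Since $F$ has all moments, $|\epsilon_{1t}|\le t^{\alpha/2}$ eventually. With $\zeta=\min\{\alpha,1\}/8$, we obtain
$$
|\theta_1(t)-\mu_1|\le t^{-2\zeta}\quad\text{eventually.}\tag{2}
$$

*Step 2: Pull counts.* Let $q_t=\Psi^{-1}(\log t)\sim(\log t/c_0)^{1/p}$. For $x>0$, $\Pr(\epsilon>xq_t)=t^{-x^p+o(1)}$.

By Step 1, a pull of arm $i\neq1$ requires $\epsilon_{it}\ge(1-o(1))d_ik_i(t)^\alpha$. A shock above $(1+o(1))d_ik_i(t)^\alpha$ forces a pull if the other shocks are negative.

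For $x>1$, eventually $\epsilon_{it}\le xq_t$. Hence $\limsup d_ik_i(t)^\alpha/q_t\le1$.

For $x<1$, Chernoff's bound shows that eventually $[t/2,t)$ contains at least $t^{(1-x^p)/2}$ periods in which arm $i$'s shock exceeds $xq_t$ and the others are negative. The upper bound just proved prevents a pull in all of these periods. Hence $\liminf d_ik_i(t)^\alpha/q_t\ge x$.

It follows that $k_i(t)\sim n_i(t)$. Also, the predictable threshold $z_i(t)=(k_i(t)+1)^\alpha(\mu_1-\hat\mu_i(t))/\sigma$ satisfies $z_i(t)\sim q_t$.

*Step 3: Exceptional periods.* Given (2), an exceptional period needs either two suboptimal scores above $\mu_1$, or one within $t^{-2\zeta}$ of $\mu_1$. Fix $x<1$ with $x^p>1-\zeta/2$.

Eventually the first case requires two shocks above $xq_t$, which has probability at most $t^{-2x^p+o(1)}$. Eventually the second requires, for some $i$,
$$
\epsilon_{it}\in[z_i(t)-t^{-\zeta},z_i(t)+t^{-\zeta}]\cap[xq_t,2q_t].
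$$
The density is $\Psi'e^{-\Psi}$, so this has conditional probability at most $t^{-\zeta-x^p+o(1)}$. Both bounds are deterministic and summable. ∎

Part (i) of the proposition follows. For (ii), let $P$ and $\bar P$ be the joint laws of table and path under the two rules. Let $\mathcal C$ be the event of no collision.

Let $P^t$ use QCARE before period $t$ and the clock rule afterwards. Let $\bar P^t$ do the reverse. Lemma B.1 gives $P^t\to P$ and $\bar P^t\to\bar P$ in total variation. Given the table, every finite collision-free path has positive probability under both rules. Therefore $P^t\ll\bar P$ and $\bar P^t(\cdot\cap\mathcal C)\ll P$. Taking limits, and using $P(\mathcal C)=1$, proves (ii). ∎

### B.2. The General Framework for Hidden Random Walks

Fix $\beta\in(0,1)$ and $B,v>0$, and let $\tau_k=k^\beta$. Call a law *admissible* if it is centered, supported on $[-B,B]$, and has variance at least $v$.

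Let $S_{k+1}=S_k+X_k$, with i.i.d. admissible increments. Given the walk, the observations $W_k$ are independent, with positive probabilities $\pi_k(w\mid S_k)$ on a countable set. Assume that these are smooth in the position and that
$$
\sum_w\frac{|\partial_s^r\pi_k(w\mid s)|^2}{\pi_k(w\mid s)}\le C_r\tau_k^{-2r}\qquad\text{for all } r,k\ge1,\ s\in\mathbb R. \tag{3}
$$
In particular $\sum_w|\partial_s^r\pi_k|\le C_r^{1/2}\tau_k^{-r}$ for every $r$, which justifies differentiating sums over $w$.

Write $\mathsf P^{k_0,n}_{\nu,s}$ for the law of $(W_{k_0},\ldots,W_n)$ when $S_{k_0}=s$ and the increments have law $\nu$.

**Theorem B.1.** *Let $\nu,\nu'$ be admissible laws with the same first $m\ge1$ moments. Uniformly over such laws, over $s,s'$, and over $1\le k_0\le n\le\infty$:*

*(a)* $\ \|\mathsf P^{k_0,n}_{\nu,s}-\mathsf P^{k_0,n}_{\nu',s}\|_{\rm TV}\le C\|\nu-\nu'\|_{\rm TV}\big(\sum_{k=k_0}^n\tau_k^{-m}\big)^{1/2}$.

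*(b)* $\ \|\mathsf P^{k_0,n}_{\nu,s}-\mathsf P^{k_0,n}_{\nu,s'}\|_{\rm TV}\le C(1+|s-s'|)\,k_0^{-\beta/9}$.

*(c) If $\beta m>1$, then $\mathsf P^{1,\infty}_{\nu,s}$ and $\mathsf P^{1,\infty}_{\nu',s'}$ are equivalent.*

For (a) and (b) it suffices to consider finite $n$. Fix an admissible increment law $\lambda$ and a test function $f(W_{k_0},\ldots,W_n)$ with $|f|\le1$. Define
$$
(T_kU)(s;w_{<k})=\sum_w\pi_k(w\mid s)\int U(s+x;w_{<k},w)\,\lambda(dx).
$$
Set $V_k=f$ for $k>n$, and $V_k=T_kV_{k+1}$ otherwise. Thus $V_k$ is the conditional expectation of $f$ given the position and the earlier observations.

Derivatives below are in $s$, and $\|\cdot\|$ is the supremum over all arguments. Each $T_k$ is a contraction in this norm. A quantity indexed by $k$ is *negligible* if it is at most $C_Ak^{-A}$ for every $A$. No constant depends on $\lambda,f,k_0,n$, or the starting point.

**Lemma B.2 (Smoothing).** *There are functions $U_k$, smooth in $s$ and equal to $f$ for $k>n$, such that $\|U_k^{(r)}\|\le C_rk^{-r\beta/9}$ for all $r\ge0$. Moreover, $\|U_k-V_k\|$ and every $\|(U_k-T_kU_{k+1})^{(r)}\|$ are negligible.*

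**Proof.** Choose a real Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\psi_h=h^{-1}\psi(\cdot/h)$.

For a large constant $K$, partition the integers from $K$ onward into blocks $[b,b')$ of length $L=\lceil b^{\beta/3}\rceil$. In each block let $\eta=L^{1/3}$ and $\mathbf T=T_b\cdots T_{b'-1}$. Going backwards, define
$$
U_b=\mathbf T(\psi_\eta*U_{b'}),\qquad U_k=T_kU_{k+1}\quad(b<k<b').
$$
This is consistent with $U_k=f$ for $k>n$. For $k<K$ with $k\le n$, set $U_k=0$; these indices only affect constants. We show by backward induction that $\|U_b\|\le2$ at block starts.

*Step 1: Derivatives.* We have
$$
\mathbf TU(s)=\mathbb E\sum_w\Lambda(w\mid s,X)\,U(s+X_b+\cdots+X_{b'-1};w),
$$
where $\Lambda$ is the product of the $L$ observation probabilities along the walk. By (3), $\sum_w|\partial_s^r\Lambda|\le C_r(L/\tau_b)^r\le C_r'\eta^{-r}$.

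If $\|U_{b'}\|\le2$, then $\|(\psi_\eta*U_{b'})^{(r)}\|\le C_r\eta^{-r}$. Leibniz's rule gives $\|U_b^{(r)}\|\le C_r\eta^{-r}$. These constants use only the bound $\|U_{b'}\|\le2$, so they do not accumulate across blocks. The same derivative bounds hold for $U_{b'}$ by the induction, and Leibniz's rule extends them to the interior indices.

*Step 2: The error in one block.* Take $h=4B$, and $K$ large enough that $\eta\ge h$. Put $\phi=\psi_\eta-\psi_h$ and write
$$
\psi_\eta*U_{b'}-U_{b'}=\phi*U_{b'}+(\psi_h*U_{b'}-U_{b'}).
$$
The kernel $\psi$ has integral one, and all its moments of positive order vanish. By Taylor's theorem, the last bracket is at most $C_r\|U_{b'}^{(r)}\|$ for every $r\geq1$. It is therefore negligible.

To bound $\mathbf T(\phi*U_{b'})$, expand $\Lambda$ in $X$ about zero, to a fixed degree $J$. The walk moves by at most $BL$ within the block. Hence the remainder has $\ell^1(w)$ norm at most
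$$
C_J(L^2/\tau_b)^{J+1}\le C_J'L^{-J-1}.
$$
Since $\|\phi\|_{L^1}\le2\|\psi\|_{L^1}$, its contribution has the same order.

The Taylor polynomial has at most $(L+1)^J$ monomials, whose coefficients have $\ell^1(w)$ norm at most $C_J$. Each monomial omits at least $L-J$ increments. Integrating out $L-J$ of them replaces $\phi$ by a function whose Fourier transform is $\hat\phi(\xi)\hat\lambda(-\xi)^{L-J}$.

This transform is supported on $1/\eta\le|\xi|\le1/(2B)$, where $|\hat\lambda(\xi)|\le e^{-v\xi^2/4}$. It and its derivative are therefore at most $C_JL\exp(-cL^{1/3})$. The inequality $\|u\|_{L^1}\le C(\|\hat u\|_{L^2}+\|\hat u'\|_{L^2})$ shows that the total contribution of the monomials is negligible.

*Step 3: Summing over blocks.* Since $J$ is arbitrary,
$$
\|U_b-V_b\|\le\|U_{b'}-V_{b'}\|+C_Ab^{-A}.
$$
For large $K$ these errors sum to at most one. This closes the induction and shows that $\|U_k-V_k\|$ is negligible.

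Consequently $\Gamma_k=U_k-T_kU_{k+1}$ is negligible, and each of its derivatives is bounded. The Landau–Kolmogorov inequality $\|\Gamma_k^{(r)}\|^2\le C_r\|\Gamma_k\|\,\|\Gamma_k^{(2r)}\|$ completes the proof. ∎

Now run the walk from $S_{k_0}=s$. Let $\mathcal F_k$ be generated by the walk through $S_k$ and the observations before $W_k$. Define
$$
u_k^r=U_k^{(r)}(S_k;W_{<k}),\qquad e_k^r=\mathbb E(u_k^r)^2,\qquad D_k^r=\mathbb E\operatorname{Var}(u_{k+1}^r\mid\mathcal F_k),
$$
where $r$ is an index. By convention, reset $e_{k_0}^r=0$. Note that $e_{n+1}^r=0$ for $r\ge1$. Sums over $k$ run from $k_0$ to $n$.

**Lemma B.3 (Energy estimate).** *For all integers $a$ and $r\ge\max\{a,0\}$,*
$$
\sum_k\tau_k^a\big(D_k^r+e_{k+1}^{r+1}\big)\le C_{a,r}.
$$

**Proof.** The argument follows the pattern of energy estimates for parabolic equations.

*Step 1: Bounding conditional variances.* Differentiating $U_k=T_kU_{k+1}+\Gamma_k$ gives $u_k^r=\mathbb E[u_{k+1}^r\mid\mathcal F_k]+\delta_k$, where
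$$
\delta_k=\sum_{j=1}^r\binom rj\,\mathbb E\Big[\frac{\partial_s^j\pi_k}{\pi_k}(W_k\mid S_k)\;u_{k+1}^{r-j}\,\Big|\,\mathcal F_k\Big]+\Gamma_k^{(r)} .
$$
Each ratio has conditional mean zero, so each expectation is a conditional covariance. For $k>k_0$ we have $D_k^r=e_{k+1}^r-\mathbb E(u_k^r-\delta_k)^2$. Cauchy–Schwarz and (3) give
$$
D_k^r\le e_{k+1}^r-e_k^r+C\sqrt{e_k^r}\,\Big(\sum_{j=1}^r\tau_k^{-j}\sqrt{D_k^{r-j}}+k^{-A}\Big). \tag{4}
$$
At $k=k_0$, (4) holds by our convention.

*Step 2: Bounding the next derivative.* Let $X'$ be an independent copy of $X_k$. Conditioning on $(\mathcal F_k,W_k)$ shows that
$$
\mathbb E\big(U_{k+1}^{(q)}(S_k+X')-U_{k+1}^{(q)}(S_k+X_k)\big)^2\le2D_k^q .
$$
Expand the difference about $S_{k+1}$, and use $\mathbb E[(X'-X_k)^2\mid X_k]\ge v$. For $r\le q\le J$ this gives
$$
e_{k+1}^{q+1}\le C\Big(D_k^q+\sum_{j=q+2}^{J+1}e_{k+1}^j+\|U_{k+1}^{(J+2)}\|^2\Big).
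$$
Substitute downwards from $q=J$. For any $A$ and sufficiently large $J$, Lemma B.2 yields
$$
e_{k+1}^{r+1}\le C\Big(\sum_{q=r}^JD_k^q+k^{-A}\Big). \tag{5}
$$

*Step 3: Induction on $a$.* By (5), for each $a$ it suffices to bound $\sum_k\tau_k^aD_k^r$ for all $r\ge\max\{a,0\}$. If $a<-1/\beta$, this holds because $D_k^r\le C_r$. Assume the lemma for all integers below $a$.

If $r=0$, then $a\le0$, and summing (4) gives $\sum_kD_k^0\le C$.

If $r\ge\max\{a,1\}$, the induction hypothesis gives $\sum_k\tau_k^{a-1}e_k^r\le C$. Multiply (4) by $\tau_k^a$ and sum. The boundary terms vanish, and $|\tau_{k-1}^a-\tau_k^a|\le C\tau_k^{a-1}$. Summation by parts therefore bounds $\sum_k\tau_k^a(e_{k+1}^r-e_k^r)$ by a constant. For $1\le j\le r$,
$$
\tau_k^{a-j}\sqrt{e_k^rD_k^{r-j}}\le\tau_k^{a-1}e_k^r+\tau_k^{a-j}D_k^{r-j}.
$$
Both terms have bounded sums by the induction hypothesis. The remaining term is summable for large $A$. ∎

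**Proof of Theorem B.1.** For (a), take $\lambda=(1-y)\nu+y\nu'$ with $y\in[0,1]$. This law is admissible. Differentiating the product law of the increments gives
$$
\frac d{dy}\mathbb Ef=\sum_k\mathbb E\int V_{k+1}(S_k+x;W_{\le k})\,(\nu'-\nu)(dx).
$$
Replace $V_{k+1}$ by $U_{k+1}$, and expand about $S_{k+1}$ to a large degree $J$. The signed measure $\nu'-\nu$ annihilates polynomials of degree at most $m$. Hence
$$
\Big|\frac d{dy}\mathbb Ef\Big|\le C\|\nu-\nu'\|_{\rm TV}\sum_k\Big(\sum_{j=m+1}^J\sqrt{e_{k+1}^j}+k^{-A}\Big).
$$
Apply Cauchy–Schwarz with weights $\tau_k^m$, then Lemma B.3 with $a=m$. Integrating over $y$ proves (a).

Part (b) follows from Lemma B.2 at $k=k_0$, with $\lambda=\nu$.

For (c), let $\mathcal E$ be a tail event of the observations. Let $h_k(s)$ be its probability under $\nu$ when $S_k=s$. For $l>k$,
$$
h_k(s)=\mathbb E\,h_l(s+X_k+\cdots+X_{l-1}).
$$
Letting $l\to\infty$ and using (b) shows that $h_k$ is constant. The display then shows that the constant does not depend on $k$. The same holds under $\nu'$. By (a), the two constants differ by at most $C(\sum_{l\ge k}\tau_l^{-m})^{1/2}$, which tends to zero. So the two laws agree on tail events.

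Now let $\mathcal E$ be any null event for one law. Let $\mathcal E^*$ contain all sequences that differ from a member of $\mathcal E$ in finitely many coordinates. This is a measurable tail event. It is also null for that law, because, given the walk, the coordinates are independent with positive masses on a countable set. Thus $\mathcal E^*$, and hence $\mathcal E$, is null for the other law. ∎

**Application to the clock process.** Suppose $\gamma<1$, and set $\beta=1-\gamma$. Choose a smooth, compactly supported $\chi$ with $|\chi|\le1/2$ and $\chi(y)=y$ for $|y|\le1/4$. The *truncated clock* replaces $H$ in (1) by
$$
\tilde H(k,s)=\Psi\big(d_ik^\alpha(1-\chi(s/k))\big).
$$
Assumption 1 gives $\tilde H\ge\Psi(d_i/2)>0$ and $|\partial_s^r\tilde H|\le C_rk^{\gamma-r}\le C_r\tau_k^{-r}$ for $r\geq1$. Since
$$
\log\pi_k(w\mid s)=-\tilde H+(w-1)\log(1-e^{-\tilde H}),
$$
the chain rule gives $|\partial_s^r\pi_k|/\pi_k\le C_r\tau_k^{-r}(1+we^{-\tilde H})^r$. All moments of $W_ke^{-\tilde H}$ are uniformly bounded, so (3) holds.

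Almost surely $|S_k|\le k/4$ for all large $k$. Given the walk, truncation then changes only finitely many geometric parameters. The truncated and untruncated laws are therefore equivalent.

### B.3. Proof of Theorem 2(i)

Absolute continuity preserves bounds in probability. By Proposition 1, we may work with the untruncated clock process.

Write $W_k=\lceil E_k/\lambda_k\rceil$, where $\lambda_k=-\log(1-e^{-H(k,S_k)})$ and the $E_k$ are i.i.d. standard exponentials, independent of the walk. With $G_k=\log E_k$,
$$
Y_k=H(k,S_k)+G_k+\omega_k,\qquad |\omega_k|\le\log(1+\lambda_k/E_k)+Ce^{-H(k,S_k)}, \tag{6}
$$
whenever $H(k,S_k)\ge1$. If $k$ is large and $|S_k|\le k/4$, each conditional moment of $\omega_k$ is $O(e^{-ck^\gamma})$. So is $\omega_k$ itself if also $|G_k|\le2\log k$.

Let $\mathcal G_b=\sigma(X_l,\ l<b;\ G_l,\ l\le b)$. Call a stage starting at $b$ *regular* if $b$ exceeds a large constant, $|S_b|\le b^{2/3}$, and $|G_b|\le2\log b$. Regularity is $\mathcal G_b$-measurable, and almost surely only finitely many stages are irregular. In a regular stage,
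$$
Y_b\asymp b^\gamma,\quad L\asymp b'-b\asymp\tau_b,\quad g\asymp b^{\gamma-1},\quad gL\ge c,\quad \frac3{4\gamma}\le R\le C,\quad|\mathsf u|\asymp\tau_b^{1-m/2}.
$$
For $m\ge3$, the bound on $R$ uses that $I_m(T)\to\infty$ implies $\gamma\ge1/2$.

*Step 1: An ideal statistic.* Define $Z_j^0$ by replacing $Y_k$ with $G_k-gS_k$ in the filter. The walk's contribution to $\nabla_c$ is then
$$
g\sum_{|l|<L}(1-|l|/L)\,X_{c+L+l}.
$$
Different blocks use disjoint variables. Given $\mathcal G_b$, the $Z_j^0$ are therefore i.i.d., with $m$th cumulant $\mathsf u\,\kappa_m(\nu_i)+\mathsf v$. In a regular stage each is a centered sum of $O(L)$ independent terms with coefficients $O(L^{-1/2})$. Its conditional moments of every order are bounded.

*Step 2: Linearization.* Put $\bar\gamma=\min\{\gamma,1\}$, so that $L/b\asymp b^{-\bar\gamma}$. Throughout a regular stage, the partial derivatives of $H$ of total order $r$ are $O(b^{\gamma-r})$. By (6),
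$$
\hat z/z_b=1+O(b^{-\gamma}\log b). \tag{7}
$$
Also $\partial_sH(b,S_b)=-z_b\Psi'(z_b)/(b-S_b)$. For $b<k\le b'$, Taylor's theorem gives
$$
H(k,S_k)=H(k,S_b)-g(S_k-S_b)+O\Big(g\,|S_k-S_b|\,\big(|S_b|/b+b^{-\bar\gamma}\log b\big)\Big).
$$
The filter annihilates polynomials of degree at most $R$. Hence the trend $H(k,S_b)$ contributes to $Z_j$ at most
$$
\frac{Cb^\gamma(L/b)^{R+1}}{g\sqrt L}\le C\sqrt L\,(L/b)^R\le C\sqrt{\tau_b}\,b^{-3/4}.
$$
Each conditional $L^q$ norm of $S_k-S_b$ is $O(\sqrt L)$. So each conditional $L^q$ norm of $Z_j-Z_j^0$ is $O(\varepsilon_b)$, where
$$
\varepsilon_b=|S_b|/b+b^{-\bar\gamma}\log b+\sqrt{\tau_b}\,b^{-3/4}.
$$
Hölder's inequality gives $\mathbb E\big[|K_m(Z)-K_m(Z^0)|\mid\mathcal G_b\big]\le C\varepsilon_b$.

*Step 3: Summation.* Let $n=\lceil2n_i(T)\rceil$. By Lemma B.1, eventually all completed stages start before $n$, and $\sum\mathsf u^2\ge cI_m(T)$.

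Over regular stages starting before $n$, the terms $\mathsf u\,(K_m(Z^0)-\mathsf v-\mathsf u\kappa_m(\nu_i))$ are martingale differences. Their total variance is at most $CI_m(T)$. By Doob's inequality, their largest partial sum in absolute value is $O_P(I_m(T)^{1/2})$.

Next, spread the approximation error of each such stage over its indices, and use $\mathbb E\max_{l\le k}|S_l|\le C\sqrt k$. This gives
$$
\mathbb E\sum|\mathsf u|\,|K_m(Z)-K_m(Z^0)|\le C\sum_{k\le2n}\tau_k^{-m/2}\bar\varepsilon_k,
\qquad
\bar\varepsilon_k=k^{-1/2}+k^{-\bar\gamma}\log k+\sqrt{\tau_k}\,k^{-3/4}.
$$
For $\gamma\ge1$, the right side is $O(\sqrt n)=O(I_m(T)^{1/2})$. For $\gamma<1$, we have $\sum_k\bar\varepsilon_k^2/\tau_k<\infty$, and Cauchy–Schwarz again gives $O(I_m(T)^{1/2})$.

The irregular stages contribute an almost surely finite amount. Dividing by $\sum\mathsf u^2$ proves the claim. ∎

### B.4. Proof of Theorem 1

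By Proposition 1(i), the optimal arm, $\gamma$, and each $d_i$ are almost sure limits of statistics of the path. If any of them differ, the laws are singular.

Suppose they agree. Theorem 2(i) consistently estimates every cumulant of order $2,\ldots,M$ when $\gamma<1$, and of every order when $\gamma\ge1$. If one of these differs, a subsequence of the estimators converges almost surely to different values under the two laws. The laws are then singular. Cumulants determine moments, and moments determine a bounded distribution. This proves (ii) and the singularity claim in (i).

Finally, suppose $\gamma<1$ and the first $M$ moments agree. Each suboptimal arm has the same function $\tilde H$ under both configurations, and $(1-\gamma)M>1$. Theorem B.1(c) shows that its truncated clock laws are equivalent, whatever the two starting points. Hence so are its untruncated laws. The suboptimal arms are independent and determine the clock path, so the full clock laws are equivalent. Proposition 1(ii) completes the proof. ∎

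### B.5. Proof of Theorem 2(ii)

The *spliced process* follows QCARE before period $t_0$ and the clock rule afterwards. When $\gamma<1$, arm $i$ uses the truncated clock. By Lemma B.1 and Hoeffding's inequality, for large $t_0$ this process coincides with QCARE forever with probability at least $1-\varepsilon$. The choice of $t_0$ is uniform over reward distributions with the given means.

Let $Q$ be the monic polynomial of degree $m$ that is orthogonal in $L^2(\nu_i)$ to all polynomials of lower degree. The support assumption gives $\int Q^2d\nu_i>0$. For small $\delta$, the law $\nu^\delta=(1+\delta Q)\nu_i$ has the same support and the same first $m-1$ moments as $\nu_i$. Moreover,
$$
\kappa_m(\nu^\delta)-\kappa_m(\nu_i)=\delta\int Q^2d\nu_i .
$$
Define $\vartheta_T$ by taking $\delta=c_1I_m(T)^{-1/2}$.

Let $n=\lceil2n_i(T)\rceil$. Fix $t_0$ so that, for large $T$ and under both configurations, the following event has probability at least $0.9$: the spliced process agrees with QCARE, and $k_i(T+1)<n$. On this event, the first $T$ choices are a fixed function of three objects from the spliced process:

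1. the history before $t_0$, including rewards;
2. the later waits of the other suboptimal arms;
3. the later waits of arm $i$, up to index $n$.

Waits in progress are restarted at $t_0$, which preserves their geometric laws.

The laws of the first object differ by $O(t_0\delta)=o(1)$ in total variation. Given that object, the second has the same law under both configurations and is independent of the third. The conditional laws of the third differ by at most
$$
C\delta\Big(\sum_{k\le n}\tau_k^{1-m}\Big)^{1/2}\le C'c_1 .
$$
For $\gamma<1$, this is Theorem B.1(a) with $m-1$ matched moments. For $\gamma\ge1$, it follows by revealing the rewards and applying Pinsker's inequality.

For small $c_1$ and large $T$, the laws of the first $T$ choices are thus within total variation $1/2$. Every test between them has an error probability of at least $1/4$. An estimator accurate to less than half the cumulant difference would provide such a test, which proves the bound. ∎

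### B.6. Proofs of Proposition 2 and the Corollaries

**Proof of Proposition 2.** For (i), it suffices to treat the clock process. Since $z_k=d_ik^{\alpha-1}(k-S_k)$, almost surely
$$
k\log(z_{k+1}/z_k)=\alpha-X_k+o(1),\qquad \log z_k/\log k\to\alpha .
$$
For large $k$, put $\hat z_k=\Psi^{-1}(Y_k)$. When $\gamma>1$, (7) gives $\hat z_k/z_k=1+o(1/k)$ almost surely. We may therefore take
$$
\hat X_k=\frac{\log\hat z_k}{\log k}-k\log\frac{\hat z_{k+1}}{\hat z_k}.
$$

For (ii), consider the spliced process and $k\ge t_0$. The reward $X_k$ is independent of the collection consisting of the initial history, the other suboptimal arms' waits, $S_k$, and arm $i$'s waits through index $k$. It affects the remaining waits only through $S_{k+1}=S_k+X_k$. By Theorem B.1(b), their conditional law changes by at most $Ck^{-\beta/9}$ as $X_k$ varies. The required total variation distance under QCARE is thus at most $2\varepsilon+Ck^{-\beta/9}$. Let $k\to\infty$, and then $\varepsilon\to0$. ∎

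**Proof of Corollary 1.** If $\alpha\ge1/4$, three moments are identified. The skewness $(1-2\mu_i)/\sqrt{\mu_i(1-\mu_i)}$ determines $\mu_i$ for each suboptimal arm. Then $\kappa_2(\nu_i)=\mu_i(1-\mu_i)/\Delta_i^2$ determines $\Delta_i$ and hence $\mu^*$, and $d_i$ determines $\sigma$.

If $\alpha<1/4$, then $M=2$. Both stated instances have gap $0.2$ and suboptimal variance $0.24$, so Theorem 1 applies. ∎

**Proof of Corollary 2.** By (6), $\log Y_k/\log k\to\gamma$ almost surely. In Appendix A, use $y=\max\{Y_b,2\}$ and $g=y/b$, so that $F$ no longer appears.

By homogeneity, this multiplies $K_m(Z)-\mathsf v$ in a regular stage by $(\hat z\Psi'(\hat z)/\Psi(\hat z))^m$. That factor is $\mathcal G_b$-measurable, bounded, and converges to $p^m$. The bounds of Appendix B.3 still apply, and $\sum\mathsf u^2\to\infty$. Hence the modified estimator converges in probability to $p^m\kappa_m(\nu_i)$. The factor $p$ cancels in the standardized cumulant. ∎
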